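# Differentiating Bellman's equation at the corners of a stationary MOMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary mixed observability Markov decision process (MOMDP), the system follows one of finitely many models, which is hidden and never changes. Péron et al. (2017) bound the optimal value from below by evaluating each model's optimal policy in all the other models. Their main theorem says that, under an assumption on tied actions and an assumption on impossible events, this bound is tangent to the optimal value at a corner of the belief space. We give a short proof for finite discounted problems. Differentiating Bellman's equation at the corner produces the policy evaluation equation that defines the bound. The calculation also shows that the published statements need correcting. The edge version, which omits the second assumption, is false, and that assumption must in general cover tied optimal actions too. Under the first assumption alone, we obtain a necessary and sufficient condition for the published conclusion, up to a misprinted sign.

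## Introduction

A manager who does not know the dynamics of an ecosystem has to act and learn at the same time. With finitely many candidate models, this adaptive management problem is a MOMDP whose hidden component is constant (Ong et al. 2010; Chadès et al. 2012). Its belief space is a simplex. Each corner represents certainty about one model, and there the problem is an ordinary Markov decision process (MDP).

Péron et al. (2017) use these MDPs to build a lower bound $Init$ on the optimal value $V^*$. They state that the two functions have the same derivatives at a corner: along the edges under their Assumption 1 (their Theorem 1), and in all directions under their Assumptions 1 and 2 (their Theorem 2). Their argument follows the belief through time, in five steps. It shows that the corner policy is optimal near the corner, bounds the growth of the belief by a likelihood ratio, iterates this bound over a long horizon, matches the distributions generated by two policies, and estimates a discounted tail. We know of no other proof. Our comparison is with the sketch in their text, as we have not seen the appendix to which it refers.

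The tools we use are familiar. That only the maximizers affect the derivative of a maximum is the principle behind envelope theorems (Danskin 1967; Milgrom and Segal 2002). We need it only for finitely many functions, where it is immediate. Expanding an optimality equation and restricting to actions that are optimal at the previous order is classical for MDPs (Veinott 1969). Unnormalized beliefs are also standard (see Krishnamurthy 2016). Finally, Raskin and Sankur (2014), who study other objectives, single out *revealing* transitions and replace what follows them by the optimal value of the revealed model. The same term appears in our calculation.

Our proof looks at a single time step. We derive an equation for the slope of $V^*$ at a corner, which needs neither assumption (Proposition 1). Under Assumption 1, one subtraction then decides whether the corner policy gives the tangent along an edge (Theorem 1). Convexity gives all other directions (Theorem 2).

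We first fix notation and then give the proof. Two small examples show why the published statements must be corrected, and a discussion closes the paper.

## Stationary mixed observability Markov decision process

Let $X$, $Y$, $A$ and $O$ be finite sets of observable states, hidden models, actions and observations, and let $0<\gamma<1$ be the discount factor. Suppose that the model is $z\in Y$ and that action $a$ is taken in state $x$. The reward is $r(x,z,a)$, the next state is $x'$ with probability $T(x,z,a,x')$, and the observation is $o$ with probability $Z(a,x',z,o)$. The decision maker sees only the *outcome* $s=(x',o)$, which has probability

$$P_z(s\mid x,a)=T(x,z,a,x')\,Z(a,x',z,o).$$

We write $P_z(s)$ when $x$ and $a$ are clear. Throughout, $x'$ denotes the first component of $s$.

A policy $\sigma$ chooses each action from the past outcomes. Let $\beta^\sigma_x(z)$ be its expected discounted reward from state $x$ in model $z$. For $b$ in the simplex $B$ of beliefs on $Y$, the optimal value is

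$$V^*(x,b)=\sup_\sigma\ \beta^\sigma_x\cdot b. \tag{1}$$

Let $e_z$ be the corner of $B$ that corresponds to $z$, and let $V_z^*$ be the optimal value of the MDP in which the model is known to be $z$. Derivatives at a corner are one-sided:

$$\nabla_dV^*(x,e_y)=\lim_{h\downarrow0}\frac{V^*(x,e_y+hd)-V^*(x,e_y)}{h}.$$

## Proposed approach

### Bellman's equation without normalization

Use Eq. 1 to define $V^*(x,b)$ for every nonnegative vector $b$. As a supremum of linear functions, $V^*(x,\cdot)$ is convex, and it is homogeneous: $V^*(x,\lambda b)=\lambda V^*(x,b)$ for $\lambda\ge0$.

A policy consists of a first action $a$ and a freely chosen continuation $\sigma_s$ for each outcome $s$, so that $\beta_x^\sigma(z)=r(x,z,a)+\gamma\sum_sP_z(s)\beta^{\sigma_s}_{x'}(z)$. Optimizing each continuation separately gives

$$V^*(x,b)=\max_{a\in A}\Big[\sum_z b(z)\,r(x,z,a)+\gamma\sum_s V^*\Big(x',\ \sum_z b(z)P_z(s)\,e_z\Big)\Big]. \tag{2}$$

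This is the usual Bellman equation on beliefs, with the normalizing constant of Bayes' rule absorbed by homogeneity. At $b=e_z$ it is Bellman's equation for the MDP $z$, so $V^*(x,e_z)=V_z^*(x)$.

### The lower bound

For each $y\in Y$, choose an optimal policy $\pi_y^*:X\to A$ of the MDP $y$. Let $\alpha_{x,y}(z)$ be the value of this policy from state $x$ in model $z$. The bound of Péron et al. is

$$Init(x,b)=\max_{y\in Y}\ \alpha_{x,y}\cdot b.$$

From now on, fix $y$ and abbreviate $\pi=\pi_y^*$ and $\alpha_x=\alpha_{x,y}$. Each of the chosen policies occurs in Eq. 1, so

$$\alpha_x\cdot b\ \le\ Init(x,b)\ \le\ V^*(x,b),\qquad\text{with equality at } b=e_y. \tag{3}$$

Put $Q(x,a)=r(x,y,a)+\gamma\sum_sP_y(s)V_y^*(x')$. The maximum of $Q(x,\cdot)$ is $V_y^*(x)$, and we denote the set of maximizing actions by $A^*(x)$.

### Theoretical results

We begin by adding a small weight on a second model $z$.

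**Proposition 1.** *Let $z\neq y$. For every $x\in X$, the limit*

$$W(x)=\lim_{h\downarrow0}\frac{V^*(x,e_y+he_z)-V_y^*(x)}{h}$$

*exists, is at least $\alpha_x(z)$, and satisfies*

$$W(x)=\max_{a\in A^*(x)}\Big[r(x,z,a)+\gamma\sum_{s:\,P_y(s)>0}P_z(s)\,W(x')+\gamma\sum_{s:\,P_y(s)=0}P_z(s)\,V_z^*(x')\Big]. \tag{4}$$

*Proof.* The quotient is nondecreasing in $h$ by convexity, and is at least $\alpha_x(z)$ by Eq. 3. This proves the first two claims. For fixed $p,q\ge0$, homogeneity then gives

$$V^*(x',\,p\,e_y+hq\,e_z)=\begin{cases}p\,V_y^*(x')+hq\,W(x')+o(h)&\text{if }p>0,\\ hq\,V_z^*(x')&\text{if }p=0.\end{cases}$$

Insert this into Eq. 2 at $b=e_y+he_z$, with $p=P_y(s)$ and $q=P_z(s)$. Writing $L(x,a)$ for the bracket in Eq. 4, we obtain

$$V^*(x,e_y+he_z)=\max_{a\in A}\big[Q(x,a)+hL(x,a)+o(h)\big].$$

Since $A$ is finite, only actions in $A^*(x)$ can attain this maximum for small $h$. It therefore equals $V_y^*(x)+h\max_{a\in A^*(x)}L(x,a)+o(h)$, which is Eq. 4. □

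The first assumption is that of Péron et al., unchanged. Let $\pi_{x,a}$ be the policy $\pi$ with its action at $x$ replaced by $a$.

**Assumption 1:** For every $(x,a)\in X\times A$, one of the following holds:

- in model $y$, the value of $\pi_{x,a}$ from $x$ is strictly less than $V_y^*(x)$;
- $T(x,z,a,\cdot)=T(x,z,\pi(x),\cdot)$ and $r(x,z,a)=r(x,z,\pi(x))$ for all $z\in Y$.

Say that $z$ *can be revealed at* $x'$ if $P_y(s\mid x,a)=0<P_z(s\mid x,a)$ for some $x\in X$, $a\in A^*(x)$ and $s=(x',o)$. Tangency depends on whether the decision maker would gain by abandoning $\pi$ after such an outcome.

**Theorem 1.** *Suppose that Assumption 1 holds for $y$. Let $z\ne y$ and $d=e_z-e_y$. Then*

$$\nabla_dV^*(x,e_y)=\nabla_d\,Init(x,e_y)=\alpha_x\cdot d\qquad\text{for all }x\in X \tag{5}$$

*if and only if*

$$\alpha_{x'}(z)=V_z^*(x')\quad\text{at every }x'\text{ where }z\text{ can be revealed.} \tag{6}$$

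*In particular, Eq. 5 holds if $z$ can be revealed nowhere.*

*Proof.* If $a\in A^*(x)$, then $V_y^*$ solves the evaluation equation of $\pi_{x,a}$ in model $y$, so the first alternative of Assumption 1 fails. By the second, the evaluation equation of $\pi$ in model $z$ can be written with $a$ in place of $\pi(x)$ (the observation sums out):

$$\alpha_x(z)=r(x,z,a)+\gamma\sum_sP_z(s)\,\alpha_{x'}(z)\qquad\text{for all }a\in A^*(x).$$

Subtract this from Eq. 4. With $g(x)=W(x)-\alpha_x(z)\ge0$, we get

$$g(x)=\gamma\max_{a\in A^*(x)}\Big[\sum_{s:\,P_y(s)>0}P_z(s)\,g(x')+\sum_{s:\,P_y(s)=0}P_z(s)\big(V_z^*(x')-\alpha_{x'}(z)\big)\Big].$$

All terms are nonnegative, and Eq. 6 says exactly that the second sum always vanishes. If it does, then $\max g\le\gamma\max g$, so $g=0$. Conversely, $g=0$ forces it to vanish.

Finally, homogeneity gives

$$V^*(x,e_y+hd)=(1-h)\,V^*\big(x,\,e_y+\tfrac{h}{1-h}e_z\big)=\alpha_x\cdot(e_y+hd)+h\,g(x)+o(h).$$

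Thus $\nabla_dV^*(x,e_y)=\alpha_x\cdot d+g(x)$. Since $Init$ is squeezed as in Eq. 3, Eq. 5 is equivalent to $g=0$. □

The second assumption says that no model can be revealed.

**Assumption 2:** For all $x\in X$, $a\in A^*(x)$ and outcomes $s$, if $P_y(s\mid x,a)=0$, then $P_z(s\mid x,a)=0$ for all $z\in Y$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold for $y$. Then Eq. 5 holds for every direction $d=b-e_y$ with $b\in B$. Moreover, for every $x\in X$,*

$$0\le V^*(x,b)-Init(x,b)\le V^*(x,b)-\alpha_x\cdot b=o\big(1-b(y)\big)\quad\text{as }b\to e_y\text{ in }B. \tag{7}$$

*Under Assumption 1 alone, these conclusions hold if and only if Eq. 6 holds for all $z\neq y$.*

*Proof.* Assumption 2 makes Eq. 6 vacuous, and Eq. 6 is necessary by Theorem 1. So suppose that Eq. 6 holds for all $z\ne y$, and let $f(b)=V^*(x,b)-\alpha_x\cdot b$. A belief $b$ with $\varepsilon=1-b(y)>0$ is the average of the edge points $e_y+\varepsilon(e_z-e_y)$, $z\ne y$, with weights $b(z)/\varepsilon$. By convexity of $f$ and Theorem 1,

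$$f(b)\le\max_{z\ne y}f\big(e_y+\varepsilon(e_z-e_y)\big)=o(\varepsilon).$$

Together with Eq. 3 this proves Eq. 7. Applying Eq. 7 at $e_y+hd$ gives Eq. 5. □

### Relation to the published statements

The statements above differ from those of Péron et al. in three ways.

*The sign.* Their formulas end in $\alpha_x\cdot e_y-\alpha_x\cdot b$, which is $-\alpha_x\cdot d$. This is a misprint, since the derivative of $b\mapsto\alpha_x\cdot b$ along $d$ is $\alpha_x\cdot d$.

*The edge version.* Their Theorem 1 asserts Eq. 5 under Assumption 1 alone. Example 1 below refutes this, and Eq. 6 is exactly the missing condition.

*Tied actions.* They write Assumption 2 for the optimal action $\pi_y^*(x)$, whereas we impose it on every optimal action. Under Assumption 1 the two versions are equivalent in each of the following cases:

- Optimal actions are unique or, more generally, tied actions share their observation probabilities, as the phrase "identical outcomes" in their Assumption 1 suggests. Then $P_z(\cdot\mid x,a)=P_z(\cdot\mid x,\pi(x))$ for all $z$ and all $a\in A^*(x)$.
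- $Z$ does not depend on the model, as in their mosquito case study. Summing their version over $o$ shows that $T(x,y,\pi(x),x')=0$ implies $T(x,z,\pi(x),x')=0$. Assumption 1 transfers this implication to each $a\in A^*(x)$, and multiplying by the common factor $Z$ gives our version.

Outside these cases, imposing the assumption on only one of the tied actions can be insufficient (Example 2).

Because Eq. 6 is necessary, our theorems cover every instance of the published hypotheses in which the published conclusion, with its sign corrected, is true.

## Case study: two counterexamples

In both examples, $Y=\{1,2\}$, $y=1$, $\gamma=1/2$ and $b=(1-h,h)$ with $0\le h\le1/2$.

**Example 1 (Assumption 1 is not enough).** Let $X=\{0,1\}$, $A=\{1,2\}$ and $r(x,z,a)=x$. The next state is $1$ if $a=z$ and $0$ otherwise, and the observation repeats the next state. In model $z$, action $z$ is strictly best in both states, so Assumption 1 holds. We have $\alpha_{x,1}=(x+1,\,x)$ and $\alpha_{x,2}=(x,\,x+1)$.

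The best first action is correct with probability $1-h$. Its outcome identifies the model, so all later actions can be correct. Hence

$$Init(x,b)=x+1-h,\qquad V^*(x,b)=x+\tfrac12(1-h)+\tfrac12=x+1-\tfrac h2 .$$

The derivatives at $h=0$ are $-1$ and $-1/2$. The gap in the published sketch is at its step (b), whose likelihood ratio ranges only over outcomes that are possible under $y$. An outcome that is impossible under $y$ moves the belief to the other corner at once, however small $h>0$ is.

**Example 2 (tied actions matter).** Take a single observable state and $A=\{1,1',2\}$. Actions $1$ and $1'$ earn $1$ in model 1 and $0$ in model 2, and action $2$ does the reverse. Actions $1$ and $2$ return a fixed blank observation, whereas $1'$ returns the true model.

Choose $\pi=1$. Assumption 1 holds, because $2$ is strictly worse and $1'$ has the same transitions and rewards as $1$. The implication in Assumption 2 holds for action $1$, though not for $1'$. It is optimal to play $1'$ and then act on the observed model, so

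$$Init(b)=2-2h,\qquad V^*(b)=(1-h)+1=2-h.$$

Again the derivatives differ.

## Discussion

Under Assumptions 1 and 2, the last sum in Eq. 4 vanishes and the maximum ranges over actions with the same rewards and transitions. What remains is the linear system that evaluates $\pi_y^*$ in model $z$, which is the system solved to compute $Init$. The slope of $V^*$ and the slope of the lower bound agree because they solve the same equation.

Of the five steps in the earlier argument, the first is reduced to an observation about the maximum of finitely many functions. The likelihood ratio, the growing horizon, the comparison of trajectories and the tail estimate are all replaced by the inequality $\max g\le\gamma\max g$. Like the published theorems, ours give no rate for the error term.

Proposition 1 remains useful when the assumptions fail. Eq. 4 is the optimality equation of a discounted MDP on $X$ that stops, with terminal value $V_z^*$, when $z$ is revealed. The exact edge derivatives $W(x)-V_y^*(x)$ of any finite discounted stationary MOMDP can therefore be found by solving one further MDP for each ordered pair of models.
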